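\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\def\M{\mathcal M}
\def\F{\mathcal F}
\def\G{\mathcal G}
\newcommand{\iid}{\stackrel{iid}{\sim}}
\newcommand{\reach}{\mbox{\tt reach}}
\newcommand{\dist}{\mbox{\tt dist}}

\begin{document}

\title{\Large \bf Universally Consistent Learning of Submanifolds \\
for Inference on Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when one procedure can learn the unknown support manifold of a random dot product graph from every auxiliary distribution with full support. Trosset and Priebe showed that Isomap converges under some tuning that depends on the manifold and the distribution, and left open how to find it. We show that the answer is topological. For a family of manifolds specified by their diffeomorphism types, a universally consistent procedure exists if and only if no member embeds as a proper submanifold of a member, arcs within arcs excepted. If this condition fails, then there is a decision problem with oracle risk zero that no rule solves consistently, even if it observes the latent positions. If it holds, then Isomap converges almost surely with a neighborhood radius computed from the data. For closed manifolds of known dimension, that radius can be computed in polynomial time.
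\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

Latent position models explain the edges of a network by assigning an unobserved vector to each vertex. In a random dot product graph (RDPG, \cite{YS}), two vertices are joined with probability equal to the inner product of their vectors. If the vectors lie on a low-dimensional manifold, then it is natural to base inference on Riemannian distance in that manifold. The manifold is rarely known, so these distances must be learned.

Isomap \cite{isomap,Bernstein} learns them by joining points that lie within some radius of each other and computing shortest paths. Its sensitivity to the radius was noticed early \cite{BS}. Trosset, Gao, Tang, and Priebe \cite{curves} applied Isomap to RDPGs supported on curves, and Trosset and Priebe \cite{TP} treated manifolds of any dimension. Theorem~4 in \cite{TP} asks only that the auxiliary latent positions be drawn from a distribution with full support. It asserts that, for each manifold and each such distribution, there exist sample sizes and radii along which shortest path distance converges to Riemannian distance. As its authors point out, it does not say how to choose them.

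We ask whether the quantifiers can be exchanged, so that one procedure serves for all manifolds and distributions. In general they cannot, and we identify exactly what knowledge of the manifold's topology permits the exchange. It suffices to know that the manifold is a closed surface, of whatever genus. It does not suffice to know that it is diffeomorphic to a disk. It suffices to know that it is either a projective plane or a $3$-sphere, but not that it is either a torus or a $3$-sphere.

The closest positive results assume more. Aaron and Bodart \cite{AB} and Divol \cite{Divol} choose a scale from the data when the sampling density is bounded away from zero. Arias-Castro and Chau \cite{AC} allow arbitrary samples and obtain the minimax error $\delta^2$, using a bound $\delta$ on the covering radius. We require neither a density nor such a bound. We borrow from \cite{AC} the device of fitting a manifold of nearly maximal reach, and from de Silva and Ghrist \cite{dSG} the idea that persistent homology in the top dimension can certify coverage.

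Our lower bounds are diagonal arguments of a kind familiar from Devroye's slow rates of convergence \cite{Devroye} and from the theory of discernible hypotheses \cite{DP}. The role of containment recalls the theorems of Gold \cite{Gold} and Angluin \cite{Angluin} on identifying languages from positive examples. We know of no earlier characterization of universal consistency for Riemannian distance.

Section~\ref{rdpg} describes the model. Section~\ref{infer} states the characterization and our procedure. Section~\ref{lower} proves the lower bounds, Section~\ref{converge} proves convergence, and Section~\ref{discuss} concludes. Standard facts about reach are collected in Appendix~A.

\section{Random Dot Product Graphs}
\label{rdpg}

Fix $q$. By a {\em manifold}\/ we mean a smooth, compact, connected submanifold of $\Re^q$ of positive dimension, possibly with boundary. It is {\em closed}\/ if it has no boundary and an {\em arc}\/ if it is diffeomorphic to $[0,1]$. We write $\Delta_\M$ for Riemannian distance on $\M$, and $\M^\eta$ for the set of points within Euclidean distance $\eta$ of $\M$.

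\begin{defn}[model]
A model is a pair $(\M,P)$, where $\M$ is a manifold that spans $\Re^q$, $x^\top y \in [0,1]$ for all $x,y \in \M$, and $P$ is a probability measure whose support is $\M$.
\end{defn}

Given a model, fix $\ell_1,\ldots,\ell_n \in \M$ and draw auxiliary positions $m_1,m_2,\ldots \iid P$. List $\ell_1,\ldots,\ell_n,m_1,\ldots,m_N$ as $x_1,\ldots,x_{n+N}$, the rows of a matrix $X$. We observe a symmetric hollow matrix $A$ whose entries above the diagonal are, given $X$, independent Bernoulli variables with means $x_i^\top x_j$.

The {\em adjacency spectral embedding}\/ (ASE) of $A$ is the matrix $\hat{X}$ whose columns are orthonormal eigenvectors for the $q$ largest eigenvalues of $A$, scaled by the square roots of the positive parts of those eigenvalues. Let $V=\{\hat{x}_1,\ldots,\hat{x}_{n+N}\}$ be its set of rows.

Let $\G(\epsilon)$ be the graph that joins points of $V$ at Euclidean distance at most $\epsilon$, with those distances as weights. When connected, it is a localization graph $\G(\epsilon,2\epsilon)$ in the sense of \cite[Definition~6]{TP}. Let $\Delta_\G$ denote its shortest path distance. After $V$ has been rotated into alignment with $\M$, let $\Delta^+_\G(y_1,y_2)$ denote shortest path distance when $y_1,y_2 \in \M$ are added to the vertices.

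Our error bounds involve the quantities
\[
\sigma_N = \frac{\log N}{\sqrt{N}}
\qquad \mbox{and} \qquad
\delta_N = \sigma_N + \max_{x \in \M} \min_{i \leq N} \|x-m_i\|.
\]
Full support implies that $\delta_N \rightarrow 0$ almost surely, but $\delta_N$ is not observed and may decrease arbitrarily slowly.

\section{Inference Without Manifold Parameters}
\label{infer}

We allow prior knowledge about the topology of $\M$ and about $\dim P$, the infimum of the Hausdorff dimensions of Borel sets of probability one.

\begin{defn}[family]
A family is a pair $(\F,\alpha)$. Here $\F$ is a set of manifolds that contains every manifold diffeomorphic to one of its members, and $\alpha : \F \rightarrow \Re$ is invariant under diffeomorphism, with $\alpha(\M) \leq \dim \M$. A model $(\M,P)$ belongs to the family if $\M \in \F$ and $\dim P \geq \alpha(\M)$.
\end{defn}
The choice $\alpha \equiv 0$ requires only full support, as in \cite{TP}. Distributions with densities are admitted by every choice of $\alpha$.

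\begin{defn}[obstruction]
An obstruction is a pair $S,\M \in \F$, not necessarily distinct, such that $\M$ is not an arc, $S$ is diffeomorphic to a proper submanifold of $\M$, and $\dim S \geq \alpha(\M)$.
\end{defn}

\begin{theorem}
For any family, the following are equivalent.
\begin{itemize}
\item[(a)] The family has no obstruction.
\item[(b)] There are radii $\epsilon_N$, depending only on $A$, such that $\G=\G(\epsilon_N)$ satisfies
\[
\max_{i,j} \left| \Delta_\G(\hat{x}_i,\hat{x}_j) - \Delta_\M(x_i,x_j) \right| \rightarrow 0
\]
almost surely, for every model in the family and all $\ell_1,\ldots,\ell_n \in \M$.
\item[(c)] Some estimator, which may use $X$ as well as $A$, converges in probability to $\Delta_\M(\ell_1,\ell_2)$ for every model in the family and all $\ell_1,\ell_2 \in \M$.
\end{itemize}
\label{thm:main}
\end{theorem}
Clearly (b) implies (c). Theorem~\ref{thm:lower} will show that (c) implies (a), and Theorem~\ref{thm:upper} that (a) implies (b). We call a family with these properties {\em learnable}.

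\begin{cor}
Take $\alpha \equiv 0$ unless stated otherwise.
\begin{enumerate}
\item The closed manifolds of any one dimension form a learnable family. So do the arcs.
\item No family that contains a manifold with boundary of dimension at least two is learnable, whatever $\alpha$ may be.
\item If $q \geq 3$, then the family of all closed manifolds with $\alpha(\M)=\dim \M-\gamma$, $\gamma \geq 0$, is learnable if and only if $\gamma<1$.
\item If $q \geq 5$, then projective planes together with $3$-spheres are learnable. Tori together with $3$-spheres are not, nor are projective planes together with $4$-spheres.
\end{enumerate}
\label{cor:examples}
\end{cor}

\subparagraph{Proof}
A closed manifold is not a proper submanifold of a connected manifold of the same dimension, whereas a manifold with boundary is diffeomorphic to itself less an open collar. This gives the first two claims and the case $\gamma<1$. For $\gamma \geq 1$, a circle in a $2$-sphere is an obstruction. Finally, the torus embeds in the $3$-sphere, while the projective plane embeds in the $4$-sphere but not in the $3$-sphere. \hfill $\Box$

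\bigskip

In a family without obstruction, every member is closed or an arc. For such a family we choose the radius as follows.
\begin{enumerate}

\item Compute $V$ by ASE.

\item Let $t_N=N^{-1/(4q)}$ and let $K_N$ be the size of a maximal $t_N$-separated subset of $V$. Let $\hat{k}$ be the least integer $k \geq 0$ for which $K_N \leq t_N^{-k} \log N$.

\item Call $S \in \F$ a {\em candidate}\/ if $\alpha(S) \leq \hat{k}$ and $V \subset S^{\sigma_N}$. Choose a candidate $\hat{\M}$ for which $\min\{\reach(S),1\}$ is at least half its supremum over all candidates. Let $\hat{p}=\dim \hat{\M}$.

\item Let $U_r$ be the union of the open balls of radius $r$ centered in $V$. If $\hat{\M}$ is closed, let $\hat{r}$ be the least $r \in \{4\sigma_N,8\sigma_N,16\sigma_N,\ldots\}$ for which inclusion induces a nonzero map
\[
H_{\hat{p}}(U_r) \rightarrow H_{\hat{p}}(U_{2r})
\]
of homology groups with coefficients modulo $2$. If $\hat{\M}$ is an arc, let $\hat{r}$ be $4\sigma_N$ plus the length of the longest edge in a minimal spanning tree of $V$.

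\item Set $\epsilon_N=\sqrt{\hat{r}}$. If an earlier step has no solution, set $\epsilon_N=1$.

\end{enumerate}
The radius depends on Steps 2--3 only through $\hat{p}$ and whether $\hat{\M}$ is closed. These steps can be omitted for closed manifolds of known dimension. For the third family in Corollary~\ref{cor:examples} with $\gamma<1$, Lemma~\ref{lm:dim} below shows that one can take $\hat{p}=\hat{k}$. In both cases the procedure runs in polynomial time for fixed $q$, because the nerve theorem reduces Step~4 to linear algebra on \v{C}ech complexes with $O(N^{\hat{p}+2})$ simplices.

\section{Lower Bounds}
\label{lower}

In this section a rule may be any randomized function of $\ell_1,\ell_2,m_1,\ldots,m_N$. Such a rule can simulate $A$. We write $\|P-Q\|$ for total variation distance and recall that $\|P^N-Q^N\| \leq N\|P-Q\|$.

\subsection{For consistency}

Given $c>0$, consider the problem of deciding whether $\Delta_\M(\ell_1,\ell_2)>c$ under 0-1 loss. Two points can be embedded in a line without error, so the oracle rule of \cite{TP} with partial graph embedding solves this problem with risk zero.

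Call a probability measure on a manifold {\em smooth}\/ if it has a $C^\infty$ density that is positive in the interior and vanishes to infinite order on the boundary, if there is one.

\begin{theorem}
Let $\M$ be the support of a model. Suppose that $\M$ is not an arc and that the manifold $S$ is diffeomorphic to a proper submanifold of $\M$. Given $K>1$, there exist $\ell_1,\ell_2 \in \M$ and $c > K\Delta_\M(\ell_1,\ell_2)$ with the following property.

Suppose that the risk of a rule tends to zero in every model $(S',P')$ such that $S'$ is diffeomorphic to $S$, $P'$ is smooth, $\ell_1,\ell_2 \in S'$, and $\Delta_{S'}(\ell_1,\ell_2)>Kc$. Then there is a model $(\M,P)$ with $\dim P=\dim S$ in which
\[
\limsup_{N \rightarrow \infty} \mbox{\tt Risk}_N = 1.
\]
If $\dim S=\dim \M$, then $P$ can be chosen to have a $C^\infty$ density on $\M$.
\label{thm:lower}
\end{theorem}

Let $k=\dim S$ and $p=\dim \M$, and let $\M^\circ$ be $\M$ less its boundary. A {\em copy}\/ is a proper submanifold of $\M$ that lies in $\M^\circ$ and is diffeomorphic to $S$. Copies exist, as a collar allows us to push $\M$ off its boundary. We will repeatedly draw a thin finger out of a copy, moving very little probability and creating no significant shortcut.

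\begin{lemma}
Let $T$ be a copy, and let $\Gamma$ be a path in $\M^\circ$ from $x \in T$ to $z \notin T$ that meets $T$ only at $x$. For every $\eta>0$ there are a compact set $Z \subset \M^\circ$ and a diffeomorphism $\Phi$ of $\M$, equal to the identity off $Z$, such that $\Phi(x)=z$, every $y \in Z \cap T$ has $\Delta_T(x,y)<\eta$, and
\begin{equation}
\Delta_{\Phi(T)}(\Phi(a),\Phi(b)) \geq \Delta_T(a,b)-2\eta
\quad \mbox{for all } a,b \in T.
\label{eq:finger}
\end{equation}
\label{lm:finger}
\end{lemma}

\subparagraph{Proof}
The compact set $\{y \in T : \Delta_T(x,y) \geq \eta\}$ misses $\Gamma$, hence misses a connected open neighborhood of $\Gamma$ in $\M^\circ$. The compactly supported diffeomorphisms of that neighborhood act transitively on it \cite[Section~4]{Milnor}, which gives $\Phi$ and $Z$.

Pull back a path in $\Phi(T)$ from $\Phi(a)$ to $\Phi(b)$ to obtain a path in $T$ from $a$ to $b$. The two paths agree before the first visit to $Z$ and after the last. The portion in between can be replaced by a path in $T$ of length at most $2\eta$, which proves (\ref{eq:finger}). \hfill $\Box$

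\subparagraph{Proof of Theorem~\ref{thm:lower}}
We first choose $\ell_1,\ell_2$, and $c$. Any copy $T$ contains distinct points $a,b$ joined by a path in $\M^\circ$ that otherwise avoids $T$. If $p=1$, then $\M$ is a circle, $T$ is an arc, and we take its endpoints. If $p \geq 2$, then there is a chart of $\M^\circ$ in which $T$ is $\Re^k \times \{0\}$ (if $k<p$) or the half-space $\{u_p \leq 0\}$ (if $k=p$). We then join two points of $T \cap \{u_p=0\}$ through $\{u_p>0\}$.

Put $D=\Delta_T(a,b)$ and $c=D/(2K)$. Choose $z \notin T$ on this path with $\Delta_\M(z,b)<c/K$, and apply Lemma~\ref{lm:finger} with $x=a$ and $\eta=D/8$. The copy $S_0=\Phi(T)$ has $\Delta_{S_0}(z,b) \geq 3D/4$. Taking interior points $\ell_1,\ell_2$ of $S_0$ close to $z$ and $b$, we obtain
\[
\Delta_\M(\ell_1,\ell_2)<c/K \qquad \mbox{and} \qquad \Delta_{S_0}(\ell_1,\ell_2)>Kc.
\]
Let $P_0$ be a smooth measure on $S_0$.

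Now fix a rule as in the theorem. Let $O_1,O_2,\ldots$ be nonempty open sets that form a base for $\M^\circ$. Because $\M$ spans $\Re^q$, we can arrange that any set meeting each of $O_1,\ldots,O_q$ spans $\Re^q$. For $j \geq 1$ we construct copies $S_j$, smooth measures $P_j$ on $S_j$, and increasing integers $N_j$ such that
\begin{itemize}
\item[(i)] $\ell_1,\ell_2$ are interior points of $S_j$, and $\Delta_{S_j}(\ell_1,\ell_2)>Kc$;
\item[(ii)] $P_j(O_j)>0$;
\item[(iii)] $\|P_j-P_{j-1}\| \leq 2^{-j} \min\{P_i(O_i),1/N_i\}$ for all $1 \leq i<j$;
\item[(iv)] if $k=p$, then the densities of $P_j$ and $P_{j-1}$, extended by zero, differ by at most $2^{-j}$ in $C^j(\M)$; and
\item[(v)] if $j \geq q$, then the rule, given $N_j$ draws from $P_j$, declares that the distance exceeds $c$ with probability at least $1-1/j$.
\end{itemize}

If $S_{j-1}$ meets $O_j$, then $S_j=S_{j-1}$ and $P_j=P_{j-1}$ satisfy (i)--(iv). Otherwise, follow a path in $\M^\circ$ from some $z \in O_j$ until it first meets $S_{j-1}$, at a point $x$. We can ensure that $x \notin \{\ell_1,\ell_2\}$: if $p \geq 2$, then $\M^\circ \setminus \{\ell_1,\ell_2\}$ is connected, and if $p=1$, then $x$ is an endpoint. Apply Lemma~\ref{lm:finger} and set $S_j=\Phi(S_{j-1})$. For small $\eta$ the points $\ell_1,\ell_2$ lie outside $Z$, and (i) follows from (\ref{eq:finger}).

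Let $\chi : [0,\infty) \rightarrow [0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $Q$ be a smooth measure on $S_j$, let $t>0$, and let $P_j$ be the normalization of
\[
\chi\left( \|y-x\|/\eta \right) P_{j-1}(dy) + t\,Q(dy).
\]
The first term has compact support in $S_{j-1} \setminus Z = S_j \setminus Z$, so $P_j$ is a smooth measure on $S_j$. As $z \in S_j$, it satisfies (ii). As $P_{j-1}$ has no atoms, (iii) holds if we take first $\eta$ and then $t$ sufficiently small. If $k=p$, then $x$ is a boundary point of $S_{j-1}$, where the density of $P_{j-1}$ vanishes to infinite order. Multiplying by the cutoff then changes that density by $o(1)$ in $C^j(\M)$ as $\eta \rightarrow 0$, which gives (iv).

By (ii) and (iii), $P_j(O_i) \geq P_i(O_i)/2>0$ for $i \leq j$. Hence $(S_j,P_j)$ is a model when $j \geq q$, and the hypothesis on the rule supplies $N_j$ as in (v). For $j<q$, set $N_j=j$. This completes the induction.

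By (iii), the $P_j$ converge in total variation to a probability measure $P$ with
\[
P(O_j) \geq P_j(O_j)/2>0 \qquad \mbox{and} \qquad N_j \|P-P_j\| \leq 2^{-j}.
\]
Thus $P$ has support $\M$. It is carried by $\bigcup_j S_j$ and vanishes on sets of $k$-dimensional Hausdorff measure zero, so $\dim P=k$. If $k=p$, then it has a $C^\infty$ density by (iv). Given $N_j$ draws from $P$, where $j \geq q$, the rule declares that the distance exceeds $c$ with probability at least $1-1/j-2^{-j}$. That declaration is false. \hfill $\Box$

\bigskip

To see that (c) implies (a) in Theorem~\ref{thm:main}, let $S,\M$ be an obstruction. Shrink $\M$ into a small ball about a vector of length $1/2$ and perturb it to span $\Re^q$, so that it supports a model. Compare the estimator in (c) with the threshold $c$. The resulting rule has risk tending to zero in each of the models $(S',P')$ and $(\M,P)$ of Theorem~\ref{thm:lower}, all of which belong to the family. This is a contradiction.

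\subparagraph{Remark}
The $N_j$ can be chosen from any prescribed infinite set, so passing to a fixed subsequence of sample sizes does not help. Notice also that an arc embeds in every manifold. Hence a rule that is universally consistent on arcs, the setting of \cite{curves}, fails for some distribution on {\em every}\/ other support manifold.

\subsection{For rates}

Even in a learnable family of closed manifolds, no rate of convergence can be stated in terms of $N$ alone.

\begin{theorem}
Let $S$ be a closed manifold and let $a_N \rightarrow 0$. For every estimator $\hat{\Delta}_N$ there are a model $(\M,P)$, with $\M$ diffeomorphic to $S$ and $P$ absolutely continuous, and $\ell_1,\ell_2 \in \M$ such that
\[
\limsup_{N \rightarrow \infty} \, \Pr \left( | \hat{\Delta}_N-\Delta_\M(\ell_1,\ell_2) | > a_N \right) \geq 1/2.
\]
\label{thm:slow}
\end{theorem}

\subparagraph{Proof}
We may assume that $S$ spans $\Re^q$, has inner products in $(0,1)$, and contains a round spherical cap of geodesic radius $\rho$. Let $\ell_1$ be its center and let $\ell_2$ lie outside it. Let $B_0$ be the exterior of the cap, let $B_j=\{x : 2^{-j}\rho<\Delta_S(\ell_1,x)<2^{1-j}\rho\}$ for $j \geq 1$, and let $\mu_j$ be the uniform distribution on $B_j$. For an embedding $F$ of $S$ that fixes $\ell_1,\ell_2$, write $D(F)=\Delta_{F(S)}(\ell_1,\ell_2)$. This quantity is continuous in the $C^1$ topology.

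Start with the identity $F_0$ and $w_0=1$. A shortest path from $\ell_1$ to $\ell_2$ in $F_{j-1}(S)$ crosses the unaltered shell $B_j$, where it has nonzero curvature in $\Re^q$. Pushing part of it along its curvature vector shortens it. Hence there is a smooth $g_j : S \rightarrow \Re^q$, supported in $B_j$ and as small as we like in $C^j$, for which
\[
e_j = D(F_{j-1})-D(F_{j-1}+g_j)>0.
\]
Take the $g_j$ so small that $e_j \leq e_{j-1}/5$ for $j \geq 2$, and that adding any subseries of $\sum g_j$ to $F_0$ gives a smooth embedding whose image supports a model. Choose increasing $N_j$ with $a_{N_j}<e_j/4$ and put $w_j=2^{-j}/N_j$.

Let $Q_j$ be the normalized image of $\sum_{i<j} w_i\mu_i$ under $F_{j-1}$. Given $N_j$ draws from $Q_j$, the estimate differs from at least one of $D(F_{j-1})$ and $D(F_{j-1}+g_j)$ by $e_j/2$ or more. Choose $F_j \in \{F_{j-1},F_{j-1}+g_j\}$ so that this happens for $D(F_j)$ with probability at least $1/2$.

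Let $F=\lim F_j$ and $\M=F(S)$, and let $P$ be the normalized image of $\sum_i w_i\mu_i$ under $F$. Then $|D(F)-D(F_j)| \leq e_j/4$ and $N_j\|P-Q_j\| \leq 2^{1-j}$. At sample size $N_j$, the error therefore exceeds $a_{N_j}$ with probability at least $1/2-2^{1-j}$. \hfill $\Box$

\section{Convergence}
\label{converge}

We follow the steps of the procedure in order. Fix a model $(\M,P)$, and write $p=\dim \M$, $\sigma=\sigma_N$, $\delta=\delta_N$, and $\tau=\min\{\reach(\M),1\}/2$. Let $\pi$ be the nearest point projection onto $\M$. The letter $C$ denotes constants that do not depend on $N$. Facts (R1)--(R4) are stated in Appendix~A.

\subsection{Of the latent positions}

Bounds of the following type are known \cite{CTP}. We include a proof because we want an almost sure statement that allows fixed $\ell_i$.

\begin{lemma}
Almost surely, for all large $N$ there is an orthogonal $W$ such that $\max_i \|W\hat{x}_i-x_i\| \leq \sigma$.
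\label{lm:ase}
\end{lemma}

\subparagraph{Proof}
By the law of large numbers, the least eigenvalue of $X^\top X$ is eventually at least $N/C$. Outside events of summable probability, the spectral norm of $A-XX^\top$ is at most $C\sqrt{N}$ \cite[Corollary~4.4.8]{Vershynin} and, by Hoeffding's inequality, each row of $(A-XX^\top)X$ has norm at most $C\sqrt{N\log N}$.

Weyl's inequality then gives $\|\hat{X}\hat{X}^\top-XX^\top\|_F \leq C\sqrt{N}$, the difference having rank at most $2q$. By \cite[Lemma~5.4]{Tu},
\[
\min_W \|\hat{X}W^\top-X\|_F^2 \leq
\frac{\|\hat{X}\hat{X}^\top-XX^\top\|_F^2}{2(\sqrt{2}-1)\,\lambda_{\min}(X^\top X)} \leq C.
\]
For the minimizing $W$, write $Y=\hat{X}W^\top=X+E$. The eigenvector equations give $Y=AY(Y^\top Y)^{-1}$. Each row of $AE$ has norm $O(\sqrt{N})$, so row $i$ of $AY$ is $x_i^\top X^\top X+O(\sqrt{N\log N})$. As $Y^\top Y=X^\top X+O(\sqrt{N})$, row $i$ of $Y$ is $x_i^\top+O(\sqrt{\log N/N})$. \hfill $\Box$

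\bigskip

The requirements in Steps 2--5 are invariant under rotation, so we may suppose that $W$ is the identity. Thus $V \subset \M^\sigma$ and $\M \subset V^\delta$.

\subsection{Of the fitted manifolds}

\begin{lemma}
Almost surely, $\dim P \leq \hat{k} \leq p$ for all large $N$.
\label{lm:dim}
\end{lemma}

\subparagraph{Proof}
Because $\sigma=o(t_N)$, a $t_N$-separated subset of $V$ yields a $t_N/2$-separated subset of $\M$. Hence $K_N \leq Ct_N^{-p}$, and eventually $\hat{k} \leq p$.

Cover the unit ball by at most $CN^{1/4}$ disjoint cubes of diameter $t_N$. The chance that some cube of probability at least $N^{-1/2}$ contains none of $m_1,\ldots,m_N$ is at most $CN^{1/4}e^{-\sqrt{N}}$, which is summable. Eventually, therefore, the union $E_N$ of the occupied cubes has $P(E_N) \geq 1-CN^{-1/4}$. It is covered by $K_N$ balls of radius $3t_N$.

Suppose that $\hat{k} \leq k$ for infinitely many $N$, and choose such values $N_i \geq 2^i$. Then $E=\bigcup_I \bigcap_{i \geq I} E_{N_i}$ has $P(E)=1$. Each intersection is covered, for all large $i$, by $t_{N_i}^{-k}\log N_i$ balls of radius $3t_{N_i}$, so $E$ has Hausdorff dimension at most $k$. Hence $\dim P \leq k$. \hfill $\Box$

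\begin{lemma}
Suppose that $\M$ is closed, that $S$ is closed or an arc, that $\reach(S) \geq \tau$, and that $\M \subset S^\eta$ with $\eta \leq \tau/100$. Then $S$ is closed, and the nearest point projection $\pi_S$ restricts to a smooth embedding of $\M$ in $S$.
\label{lm:embed}
\end{lemma}

\subparagraph{Proof}
The homotopy $\pi((1-s)x+s\pi_S(x))$ joins the identity of $\M$ to $\pi \circ \pi_S$. If $S$ were an arc, the latter map would factor through the contractible set $\pi_S(\M)$, contradicting $H_p(\M) \neq 0$. So $S$ is closed and $\pi_S$ is smooth.

Suppose that $\pi_S$ fails to be injective or to be an immersion on $\M$. Then there are $x \in \M$, a unit vector $u$ tangent to $\M$ at $x$, and a unit vector $w$ normal to $S$ at $z=\pi_S(x)$, such that $u^\top w \geq 1/2$. Indeed, if the differential of $\pi_S$ annihilates $u$, take $w=u$. If $\pi_S(x)=\pi_S(y)$ with $x \neq y$, take $w=(y-x)/\|y-x\|$; by (R2), this vector lies within $\eta/\tau$ of the tangent space of $\M$ at $x$.

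Follow the geodesic of $\M$ from $x$ in direction $u$ for time $t=\tau/10$, and let $z'$ be the projection of its endpoint onto $S$. By (R3),
\[
w^\top(z'-z) \geq t/2-t^2/(2\tau)-2\eta \geq 0.025\,\tau.
\]
But (R2) gives $w^\top(z'-z) \leq (t+2\eta)^2/(2\tau) \leq 0.0072\,\tau$. \hfill $\Box$

\begin{lemma}
Suppose that $(\M,P)$ belongs to a family without obstruction. Almost surely, $\hat{\M}$ is diffeomorphic to $\M$ for all large $N$. If $\M$ is closed, then their Hausdorff distance is eventually at most $2\sigma+10\delta^2/\tau$.
\label{lm:type}
\end{lemma}

\subparagraph{Proof}
By Lemmas \ref{lm:ase} and \ref{lm:dim}, $\M$ is eventually a candidate. Hence $\reach(\hat{\M}) \geq \tau$. Moreover, $\alpha(\hat{\M}) \leq \hat{k} \leq p$ and $\M \subset \hat{\M}^{2\delta}$.

If $\M$ is an arc, then so is $\hat{\M}$, for otherwise the pair would be an obstruction. If $\M$ is closed, then Lemma~\ref{lm:embed} shows that the projection $\hat{\pi}$ onto $\hat{\M}$ embeds $\M$. As there is no obstruction, this embedding is onto.

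In the closed case the Hausdorff distance is therefore $\eta=\max_{x \in \M} \dist(x,\hat{\M})$. Suppose that $\eta>0$ is attained at $x$, and put $z=\hat{\pi}(x)$ and $w=(x-z)/\eta$. The vector $w$ is normal to $\hat{\M}$ at $z$. It is also the gradient of $\dist(\cdot,\hat{\M})$ at $x$, so by maximality it is normal to $\M$ at $x$. Choose $v \in V$ within $\delta$ of $x$. Then $\|\pi(v)-x\| \leq 2\delta$ and $\|\hat{\pi}(v)-z\| \leq 4\delta$, and two applications of (R2) give
\[
\eta = w^\top(x-\pi(v)) + w^\top(\pi(v)-\hat{\pi}(v)) + w^\top(\hat{\pi}(v)-z)
\leq \frac{2\delta^2}{\tau}+2\sigma+\frac{8\delta^2}{\tau}.
\]
\hfill $\Box$

\subsection{Of the radii}

The next lemma shows that $\hat{r}$ measures the largest relevant hole in the sample, however little probability that hole carries. Let $\M_N=\M$ if $\M$ is closed. If $\M$ is an arc, let $\M_N$ be the smallest subarc that contains $x_1,\ldots,x_{n+N}$.

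\begin{lemma}
Suppose that $\hat{\M}$ is diffeomorphic to $\M$, that each $\|\hat{x}_i-x_i\| \leq \sigma$, and that $\delta \leq \tau/100$. Then $4\sigma \leq \hat{r} \leq 10\delta$ and $\M_N \subset V^{2\hat{r}}$.
\label{lm:radius}
\end{lemma}

\subparagraph{Proof}
First let $\M$ be closed, and put $h=\max_{x \in \M} \dist(x,V) \leq \delta$. The least permitted $r>h$ is at most $4\delta$. For this $r$ we have $\M \subset U_r \subset U_{2r} \subset \M^{9\delta}$, and $\pi$ retracts the last set onto $\M$. The fundamental class of $\M$ therefore survives in $H_p(U_{2r})$, so $\hat{r} \leq 4\delta$.

Now suppose that $4\sigma \leq r \leq h/2$. If $v \in V$ and $\|x-v\|<r$, then (R1) gives
\[
\|\pi(x)-v\| \leq \|\pi(x)-\pi(v)\|+\sigma \leq 5r/4+\sigma<2r.
\]
The segment from $x$ to $\pi(x)$ thus lies in $U_{2r}$. Hence the inclusion of $U_r$ in $U_{2r}$ is homotopic to a map that factors through $\M \cap U_{2r}$. Because $2r \leq h$, this is a proper open subset of the connected manifold $\M$. None of its components is compact, so its $p$th homology vanishes \cite[Proposition~3.29]{Hatcher}. The map in Step~4 is therefore zero, and we conclude that $\hat{r}>h/2$.

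Next let $\M$ be an arc. Let $g$ be the greatest arc length between consecutive latent positions, and let $t$ be the length of the longest edge in the minimal spanning tree. The midpoint of the largest gap lies within $\delta$ of some $m_i$, so $g \leq 4\delta$ by (R1). Joining consecutive positions shows that $t \leq g+2\sigma$. Every spanning tree has an edge across the largest gap, so $t \geq g/2-2\sigma$, again by (R1). Hence $g/2+2\sigma \leq \hat{r} \leq 10\delta$, while each point of $\M_N$ lies within $g/2+\sigma$ of $V$. \hfill $\Box$

\subsection{Of the dissimilarities}

\begin{theorem}
Suppose that $(\M,P)$ belongs to a family without obstruction, and let $\G=\G(\epsilon_N)$. There is a constant $C$, depending only on the reach and Riemannian diameter of $\M$, such that almost surely, for all large $N$,
\begin{itemize}
\item[(a)] $|\Delta^+_\G(y_1,y_2)-\Delta_\M(y_1,y_2)| \leq C\delta_N \Delta_\M(y_1,y_2)$ for all $y_1,y_2 \in \M_N$;
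\item[(b)] $|\Delta_\G(\hat{x}_i,\hat{x}_j)-\Delta_\M(x_i,x_j)| \leq C\delta_N$ for all $i,j$; and
\item[(c)] if $\M$ is closed, $|\Delta_{\hat{\M}}(\hat{\pi}(\hat{x}_i),\hat{\pi}(\hat{x}_j))-\Delta_\M(x_i,x_j)| \leq C(\delta_N^2+\sigma_N)$ for all $i,j$.
\end{itemize}
\label{thm:upper}
\end{theorem}
For closed $\M$, part (a) is the convergence in ratio of \cite[Theorem~4]{TP}, now along the full sequence and with radii computed from the data. In part (c), the term $\delta_N^2$ has the order shown in \cite{AC} to be minimax for noiseless samples of known covering radius.

\subparagraph{Proof}
Write $r=\hat{r}$ and $\epsilon=\sqrt{r}$. By Lemmas \ref{lm:type} and \ref{lm:radius}, eventually $4\sigma \leq r \leq 10\delta$ and $\M_N \subset V^{2r}$.

We first bound path lengths from below. The endpoints of any edge lie within $\sigma$ of two points of $\M$ that are at most $2\epsilon$ apart. By (R2), the whole edge lies in $\M^{Cr}$. By (R1), projection onto $\M$ lengthens a path in the graph by a factor of at most $1+Cr$. This gives the lower bound in (a). It also gives the lower bound in (b), as $\Delta_\M(\pi(\hat{x}_i),x_i) \leq 4\sigma$.

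For the upper bounds, let $L$ be the Riemannian distance in question. If $L \leq \epsilon/2$, use the edge that joins the two endpoints. Otherwise, divide a shortest path, which lies in $\M_N$, into $J$ pieces of equal length between $\epsilon/4$ and $\epsilon/2$, at points $z_0,\ldots,z_J$. Choose vertices $v_s=z_s+e_s$ with $\|e_s\| \leq 2r$, taking the given endpoints as $v_0$ and $v_J$. Thus $e_0=e_J=0$ in (a), while $\|e_0\|,\|e_J\| \leq \sigma$ in (b). Consecutive vertices are within $\epsilon/2+4r \leq \epsilon$ of each other.

Put $a_s=z_s-z_{s-1}$ and $u_s=a_s/\|a_s\|$. By (R3), $\|a_s\| \geq \epsilon/8$ and $\|u_{s+1}-u_s\| \leq C\epsilon$. Concavity of the square root gives
\[
\|v_s-v_{s-1}\| \leq \|a_s\|+u_s^\top(e_s-e_{s-1})+\frac{\|e_s-e_{s-1}\|^2}{2\|a_s\|}.
\]
Summing the middle terms by parts and using $J \leq 4L/\epsilon$, we find that the path has length at most
\[
L+\|e_0\|+\|e_J\|+CJ\epsilon r+CJr^2/\epsilon \leq (1+Cr)L+\|e_0\|+\|e_J\|.
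\]
This proves (a) and (b). Part (c) follows from Lemma~\ref{lm:type} and (R4), because $\|\hat{\pi}(\hat{x}_i)-x_i\| \leq 2\sigma$. \hfill $\Box$

\subsection{Of the risks}

Partial graph embedding \cite{TP} represents the matrix $[\Delta_\G(\hat{\ell}_r,\hat{\ell}_s)]$ in $\Re^d$ by minimizing raw stress. It then takes an action $\phi(D)$ that depends on the resulting Euclidean distance matrix $D$. The oracle does the same with $[\Delta_\M(\ell_r,\ell_s)]$.

\begin{cor}
In the setting of Theorem~\ref{thm:upper}, let $\ell_1,\ldots,\ell_n$ be random and independent of the auxiliary positions. Suppose that $D \mapsto \mbox{\tt Loss}(\theta,\phi(D))$ is bounded and measurable and that, almost surely, the oracle's distance matrix is unique and is a continuity point of this function. Then the risk of partial graph embedding with radius $\epsilon_N$ converges to the oracle risk.
\end{cor}

\subparagraph{Proof}
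Condition on the $\ell_i$ and apply Theorem~\ref{thm:upper}(b). If dissimilarity matrices of fixed size converge, then their raw stress solutions have accumulation points, each of which solves the limiting problem \cite[Theorem~2]{CMDS}. By uniqueness the solutions converge almost surely, and bounded convergence completes the proof. \hfill $\Box$

\subsection{Under a convexity constraint}

Theorem~\ref{thm:main} concerns topological knowledge, and geometric knowledge can do more. Isomap was designed for manifolds that are isometric to convex sets. Arcs have this property, so by Theorem~\ref{thm:lower} the property alone is not enough. It is enough when the dimension is also known.

\begin{theorem}
Fix $p$. There is an estimator, depending only on $A$, that converges almost surely to $\Delta_\M(\ell_1,\ell_2)$ in every model for which $(\M,\Delta_\M)$ is isometric to a convex subset of $\Re^p$ with nonempty interior.
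\label{thm:convex}
\end{theorem}

\subparagraph{Proof}
Consider the compact sets $S \subset \Re^q$ with $V \subset S^\sigma$ whose intrinsic metric is that of a convex subset of $\Re^p$. Choose $\hat{S}$ to maximize, within a factor of two, the smaller of $\reach(S)$ and $1/(1+\mbox{\tt diam}(S))$, where the diameter is intrinsic. Report the intrinsic distance between points of $\hat{S}$ nearest to $\hat{\ell}_1$ and $\hat{\ell}_2$.

Eventually $\M$ is among these sets, so the $\hat{S}$ are uniformly bounded and their reach is bounded below. Every subsequence therefore has a further subsequence that converges in Hausdorff distance to a connected set $S \supset \M$ of positive reach \cite[Remark~4.14]{Federer}. By (R4), the intrinsic metrics converge along this subsequence, and the estimates tend to $\Delta_S(\ell_1,\ell_2)$. By Blaschke's selection theorem, $S$ is also isometric to a convex subset of $\Re^p$.

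The inclusion of $\M$ in $S$ thus becomes a continuous injection of a convex body into $\Re^p$ that preserves the lengths of all paths. By invariance of domain it is open on the interior, where it and its inverse are locally $1$-Lipschitz. A local isometry of a connected open subset of $\Re^p$ is the restriction of a rigid motion. Hence $\Delta_S=\Delta_\M$ on $\M$. \hfill $\Box$

\section{Discussion}
\label{discuss}

Theorem~\ref{thm:main} shows how far the existence theorem in \cite{TP} can be turned into an algorithm. In the generality in which that theorem is stated, no algorithm exists. The failure is not due to Isomap or to ASE, for it affects every rule and persists when the latent positions are observed. On the other hand, it is enough to know that the manifold is closed and to know its dimension. No bounds on curvature, branch separation, or sampling density are then needed.

The distribution in Theorem~\ref{thm:lower} depends on the rule that it defeats. This is unavoidable, because any single model is learned by some rule. When $\dim S<\dim \M$, the distribution is also singular. The third part of Corollary~\ref{cor:examples} shows that this too is unavoidable for closed manifolds, and it locates the threshold at the loss of exactly one dimension.

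Some questions remain. Our guarantees are asymptotic and do not tell the user when $N$ is large enough. For families that mix dimensions, Step~3 is a search over manifolds for which we have no efficient implementation. We have not considered complete graph embedding. Finally, Theorem~\ref{thm:convex} treats only one geometric constraint, and it would be interesting to characterize the others that restore universal consistency.

\section*{Appendix A: Reach}

The {\em reach}\/ of a compact set $S \subset \Re^q$ is the supremum of the $\eta$ for which every point of $S^\eta$ has a unique nearest point $\pi_S(x)$ in $S$. Manifolds have positive reach. Suppose that $S$ is connected and $\reach(S) \geq \tau$, and let $\Delta_S$ be its intrinsic metric.

\begin{itemize}

\item[(R1)] For $\eta<\tau$, the map $\pi_S$ is $\tau/(\tau-\eta)$-Lipschitz on $S^\eta$ \cite[Theorem~4.8(8)]{Federer}. Projecting a segment shows that $\Delta_S(x,y) \leq 2\|x-y\|$ for $x,y \in S$ with $\|x-y\| \leq \tau$. If $S$ is a closed manifold, then $\pi_S$ is smooth, and the kernel of its differential at $x$ is the normal space at $\pi_S(x)$.

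\item[(R2)] Suppose that $z=\pi_S(x) \neq x$ and $w=(x-z)/\|x-z\|$, or that $S$ is a closed manifold and $w$ is a unit normal at $z$. Then $w^\top(y-z) \leq \|y-z\|^2/(2\tau)$ for every $y \in S$ \cite[Theorems 4.8(7) and 4.18]{Federer}. Taking a convex combination of these inequalities at $y_1,y_2 \in S$ shows that, if $\|y_1-y_2\| \leq \tau$, then the segment between them lies within $2\|y_1-y_2\|^2/\tau$ of $S$.

\item[(R3)] If $S$ is a closed manifold or an arc, then its unit speed geodesics have acceleration at most $1/\tau$ in $\Re^q$. This follows by applying (R2) along the geodesic.

\item[(R4)] Let $S'$ be another such set, at Hausdorff distance at most $\eta \leq \tau/2$ from $S$. If $a,b \in S$ and $a',b' \in S'$ satisfy $\|a-a'\|,\|b-b'\| \leq \eta$, then
\[
\Delta_{S'}(a',b') \leq (1+2\eta/\tau)\,\Delta_S(a,b)+8\eta,
\]
and likewise with the roles exchanged. To see this, project a shortest path from $a$ to $b$ onto $S'$ and apply (R1).

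\end{itemize}

\end{document}
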